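# Sharp Minimax Regret for Online Density Estimation of Nonstationary Exponential-Family Sources in Every Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study sequential density estimation under log-loss against a $d$-parameter exponential family whose natural parameter travels a Euclidean distance $C$ in $T$ rounds. Gokcesu and Kozat obtained regret $O((CT)^{1/2})$, and later work on curved losses reached the order $C^{2/3}T^{1/3}$ up to logarithmic factors. We determine the minimax regret together with its leading constant. In every dimension and for all $C=o(T)$, it equals $(1+o(1))(\frac d2\log T+\kappa C^{2/3}T^{1/3})$, where $\kappa$ depends only on the Fisher information. One estimator guarantees this value on every sequence without knowing $C$ or $T$. For isotropic Fisher information, we obtain $\kappa$ from the largest zero of an explicit $d\times d$ determinant. For a general Fisher matrix $J$, the constant is within a factor $1.8$ of $\frac32(\frac12\operatorname{tr}J^{1/2})^{2/3}$, and this factor tends to one as the effective rank grows. We do not claim computational efficiency.**

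***Index Terms*— Dynamic regret, exponential family, Fisher information, minimax regret, nonstationary source, online density estimation.**

## I. Introduction

The statistics of a data stream seldom stay fixed, and a sequential estimator pays for following them. This paper determines the price. At each time $t$, the estimator declares a density $\hat f_t$ based on $x_1,\dots,x_{t-1}$ and then observes $x_t$. It competes with the exponential family

$$f_\alpha(x)=\exp(-\langle\alpha,\mathcal T(x)\rangle-A(\alpha)),\qquad \alpha\in S\subset\mathbb R^d,$$

with respect to a discrete or continuous base measure $dx$. The set $S$ is compact and convex, has nonempty interior, and lies in the interior of the natural parameter space. The Fisher information $J(\alpha)=\nabla^2A(\alpha)$ is positive definite. We write $D=\max_S\|\alpha\|$, $z_t=\mathcal T(x_t)$, and $\mu_\alpha=-\nabla A(\alpha)$ for the mean of $z_t$ under $f_\alpha$. The observations are arbitrary.

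The regret against a path $\alpha=(\alpha_1,\dots,\alpha_T)\in S^T$ and the drift of that path are

$$R_T=\sum_{t=1}^T\log\frac{f_{\alpha_t}(x_t)}{\hat f_t(x_t)},\qquad C_\alpha=\sum_{t=2}^T\|\alpha_t-\alpha_{t-1}\|,$$

where the norm is Euclidean. For a path and a sequence of equal length, put $f_\alpha(x)=\prod_tf_{\alpha_t}(x_t)$. By Shtar'kov's theorem [2], the smallest worst-case regret of an estimator that knows $T$ and a drift budget $C$ is

$$R_T^*(C)=\log\int\max_{\alpha:\,C_\alpha\le C}f_\alpha(x)\,dx.\tag{1}$$

For $C=0$, this is $\frac d2\log T+O(1)$ [3].

For unknown drift, Raginsky et al. [4] obtained regret $O((1+C_\alpha)T^{1/2})$. The main theorem of Gokcesu and Kozat [1] lowers this to $O(((1+C_\alpha)T)^{1/2})$ by mixing copies of online gradient descent [5]. Its constant grows with the size of the observed statistics.

For exp-concave losses with bounded gradients, Baby and Wang [6], [7] found the faster order $C^{2/3}T^{1/3}$. The dimension factor in front of it was reduced to $d$ in [8], to $d^{2/3}$ in [9], [10], and to the worst-case optimal $d^{1/3}$ in [11]. Portfolios and finite alphabets with a Jensen–Shannon path length are treated in [12]. These results match their lower bounds at best up to logarithmic factors, so they do not identify a leading constant.

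The closest exact results are geometric. Mourtada [13] expressed the minimax regret for a convex set of Gaussian means through its intrinsic volumes. These volumes are known for scalar monotone functions [14] and certain Sobolev-type balls [15]. Those results do not cover a vector parameter that may move in any direction, or non-Gaussian families.

This paper makes three contributions.

1) We give an estimator, using neither $T$ nor $C_\alpha$, with regret at most $(1+o(1))(\frac d2\log T+\kappa_SC_\alpha^{2/3}T^{1/3})$ whenever $C_\alpha=o(T)$. We prove a matching lower bound for each individual family (Theorems 2 and 3).
2) We evaluate the constant exactly, in every dimension, for isotropic Fisher information (Theorem 4).
3) For general Fisher information, we show that $\operatorname{tr}J^{1/2}$ governs the constant, and we find its exact high-dimensional limit (Theorem 5).

Section II builds an estimator for a fixed time scale. Section III removes the tuning and proves optimality. Section IV evaluates the constant, and Section V concludes. The letter $K$ denotes constants that may change from line to line. They may depend on the family and on $S$ unless they are called absolute.

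## II. Basic Density Estimator

The basic estimator has a block length $n$ and a price $\lambda$ per unit of drift. Let $\mathcal G_n$ be a maximal $n^{-1/2}$-separated subset of $S$. Every point of $S$ is within $n^{-1/2}$ of $\mathcal G_n$. By comparing volumes, a ball of radius $k/\sqrt n$ contains at most $(2k+1)^d$ points of $\mathcal G_n$.

Let $L(g,\alpha,g')$ be the length of the polygon that starts at $g$, visits the successive values of $\alpha$, and ends at $g'$. For a block $x$ of $n$ observations, set

$$\pi(g,g';x)=\max_{\alpha\in S^n}f_\alpha(x)e^{-\lambda L(g,\alpha,g')},\qquad \Pi(g)=\sum_{g'\in\mathcal G_n}\int\pi(g,g';x)\,dx .$$

These integrals are finite because $\int\max_Sf_\alpha\,dx<\infty$. Indeed, $S$ lies in a polytope inside the natural parameter space, and $e^{-\langle\alpha,z\rangle}$ is at most the sum of its values at the vertices.

**Algorithm 1** Basic Density Estimator

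1. Let the hidden anchor $g_0$ be uniform on $\mathcal G_n$.
2. Given $g_{i-1}$, give the anchor $g_i$ and the $i$th block $x$ the joint density $\pi(g_{i-1},g_i;x)/\Pi(g_{i-1})$. Let $q$ be the resulting law of the observations.
3. For $t=1,2,\dots$, declare $\hat f_t=q(\cdot\mid x_1,\dots,x_{t-1})$ and observe $x_t$.

The regret is governed by a Gaussian quantity. Let $B$ be a Brownian motion in $\mathbb R^d$ with covariance $J$ per unit time. For step functions $\theta:(0,\tau]\to\mathbb R^d$, define

$$\mathcal E_\tau(\theta)=\exp\Big(\int_0^\tau\langle\theta,dB\rangle-\frac12\int_0^\tau\langle\theta,J\theta\rangle\,dt\Big),\qquad \psi_J(\tau,b,k)=\log\mathbf E\sup_{L(0,\theta,b)\le k}\mathcal E_\tau(\theta),$$

and

$$\kappa(J)=\sup_{\tau,k>0,\ \|b\|\le k}\frac{\psi_J(\tau,b,k)}{(k^2\tau)^{1/3}},\qquad \kappa_S=\sup_{\alpha\in S}\kappa(J(\alpha)).\tag{2}$$

Brownian scaling gives $\psi_J(\tau,b,k)=\psi_J(1,b\sqrt\tau,k\sqrt\tau)$, so we may take $\tau=1$ in (2). Since $\mathcal E_\tau$ is continuous in the jump times and values of $\theta$, the supremum over $\theta$ may be taken over a countable set.

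*Theorem 1:* We have $0<\kappa_S<\infty$. Let $\kappa'>\kappa_S$, let $j$ be a sufficiently large integer, and let $n$ be a power of two that is sufficiently large given $j$. Then Algorithm 1 with $\lambda=\sqrt n/j$ satisfies, for all $T$, all observations, and all paths,

$$R_T\le\lambda C_\alpha+\frac{4\kappa'^3}{27}\Big(\frac T{\lambda^2}+j^2\Big)+d\log(1+2D\sqrt n).$$

The proof uses two lemmas on the local integrals

$$N_n(g,g',k)=\int\max\{f_\alpha(x):\alpha\in S^n,\ L(g,\alpha,g')\le k/\sqrt n\}\,dx,\qquad g,g'\in S,$$

where an empty maximum is zero. The first lemma is a form of local asymptotic normality [16].

*Lemma 1:* Fix $k>0$.

(a) The quantity $\limsup_n\sup_{g,g'}\log N_n(g,g',k)$ is finite and at most $\kappa_Sk^{2/3}$.

(b) Let $g$ be interior to $S$, $\|b\|\le k$, and $\psi'<\psi_{J(g)}(1,b,k)$. There is a ball $U$ around $g$ such that, for all large $n$, we have $\log N_n(g',g'+b/\sqrt n,k)\ge\psi'$ for every $g'\in U$.

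(c) The supremum defining $\kappa_S$ may be restricted to the interior of $S$.

*Proof of Lemma 1:* Let $g_n\to g$ in $S$. Write a path counted by $N_n(g_n,\cdot,k)$ as $\alpha_t=g_n+\theta(t/n)/\sqrt n$, with $\theta$ constant on each interval $((t-1)/n,t/n]$. Let $B_n$ interpolate the partial sums of $(\mu_{g_n}-z_t)/\sqrt n$ linearly on $[0,1]$. Since $\|\theta\|_\infty\le k$, Taylor expansion of $A$ gives

$$\log\prod_{t=1}^n\frac{f_{\alpha_t}(x_t)}{f_{g_n}(x_t)}=\int_0^1\langle\theta,dB_n\rangle-\frac12\int_0^1\langle\theta,J(g)\theta\rangle\,dt+o(1),\tag{3}$$

uniformly in $x$ and $\theta$. Summation by parts gives, for continuous $w$,

$$\Big|\int_0^1\langle\theta,dw\rangle\Big|\le2k\|w\|_\infty.\tag{4}$$

Now let the observations be independent with density $f_{g_n}$. Donsker's theorem for triangular arrays gives $B_n\Rightarrow B$, with covariance $J(g)$. For fixed $v$ and large $n$,

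$$\log\mathbf Ee^{\langle v,B_n(1)\rangle}=n\big[A(g_n+v/\sqrt n)-A(g_n)-\langle\nabla A(g_n),v\rangle/\sqrt n\big]$$

is bounded. Doob's inequality, applied to each signed coordinate, then gives $\limsup_n\mathbf Ee^{p\|B_n\|_\infty}<\infty$ for every $p$.

For (a), pass to a subsequence attaining the upper limit, along which $g_n\to g$ and $\sqrt n(g_n'-g_n)\to b$. For any $\varepsilon>0$, all admissible paths eventually satisfy $L(0,\theta,b)\le k+\varepsilon$. By (4), the supremum of the main terms of (3) over this larger set is a Lipschitz function of $B_n$, and its exponential is uniformly integrable. The upper limit is therefore at most $\psi_{J(g)}(1,b,k+\varepsilon)$. This is finite and at most $\kappa_S(k+\varepsilon)^{2/3}$.

For (b), take finitely many step functions with $L(0,\theta,b)\le k$, and round their jump times to multiples of $1/n$. For large $n$, the corresponding paths lie in $S$. Apply (3) and Fatou's lemma, and then increase the finite set to a countable dense one. This gives

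$$\liminf_n\log N_n(g_n,g_n+b/\sqrt n,k)\ge\psi_{J(g)}(1,b,k)$$

for every sequence $g_n\to g$, which implies (b).

For (c), write $B$ as $J^{1/2}$ times a standard Brownian motion. By (4) and dominated convergence, $\psi_J(1,b,k)$ is continuous in $J$. □

*Lemma 2:* There is a constant $K$ such that $\log N_n(g,g',k)\le Kk^{2/3}$ for all $g,g'\in S$, all powers of two $n$, and all integers $k\ge1$.

*Proof of Lemma 2:* Let $M(k)$ be the supremum of the left side over $g,g',n$. It is finite by Lemma 1(a) and the bound $N_n\le(\int\max_Sf_\alpha\,dx)^n$.

Take a path counted by $N_{2n}(g,g',k)$, and insert between its halves the point of $\mathcal G_n$ nearest to $\alpha_n$. There are at most $(2k+3)^d$ choices for this point. The halves have lengths at most $k_1/\sqrt n$ and $k_2/\sqrt n$, for positive integers with $k_1+k_2\le k/\sqrt2+4$. If $k\ge14$, then $k_1,k_2<k$, and

$$\log N_{2n}(g,g',k)\le(d+2)\log(2k+3)+\max_{k_1,k_2}\,[M(k_1)+M(k_2)].\tag{5}$$

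The function $\phi(k)=k^{2/3}-k^{1/3}+1$ is increasing and concave on $[1,\infty)$. Hence

$$\phi(k_1)+\phi(k_2)\le2\phi(k/\sqrt8+2)=\phi(k)-(\sqrt2-1)k^{1/3}+O(1).$$

For all $k$ above some $k_0\ge14$, this is at most $\phi(k)-(d+2)\log(2k+3)$. Choose $K\ge1$ larger than both $M(k_0)$ and $\log\int\max_Sf_\alpha\,dx$, the latter to cover blocks of length one. Induction with (5) gives $M(k)\le K\phi(k)\le Kk^{2/3}$. □

*Proof of Theorem 1:* Lemmas 1(b) and 2 give $\psi_{J(g)}(1,b,k)\le K\lceil k\rceil^{2/3}$ for interior $g$. For $k\le1$, (4) gives $\psi_{J(g)}(1,b,k)\le Kk$. Thus $\kappa_S<\infty$ by Lemma 1(c). The maximum of two different likelihood ratios has mean greater than one, so $\kappa_S>0$.

Sorting paths by length gives

$$\Pi(g)\le\sum_{k\ge1}(2k+1)^de^{-(k-1)/j}\sup_{g'}N_n(g,g',k).$$

Lemma 2 provides a summable majorant. By Lemma 1(a), along powers of two,

$$\limsup_n\max_g\Pi(g)\le\sum_{k\ge1}(2k+1)^d\exp\big(\kappa_Sk^{2/3}-(k-1)/j\big).\tag{6}$$

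We use the elementary identity

$$\max_{k\ge0}\,(ak^{2/3}-ck)=\frac{4a^3}{27c^2}.\tag{7}$$

Taking $c=(1-\delta)/j$ bounds the logarithm of (6) by $\frac4{27}\kappa_S^3j^2(1-\delta)^{-2}+O(\log(j/\delta))$. Fix a small $\delta$. For large $j$, and then large $n$,

$$\log\max_g\Pi(g)+2/j\le\tfrac4{27}\kappa'^3j^2.\tag{8}$$

Let $m=\lceil T/n\rceil$, and extend the competing path by $\alpha_t=\alpha_T$ up to time $mn$. Take $g_0\in\mathcal G_n$ nearest to $\alpha_1$, and $g_i$ nearest to $\alpha_{in}$ for $i\ge1$. The $m$ anchored polygons have total length at most $C_\alpha+2m/\sqrt n$. Keeping only these anchors gives, for every $x$ of length $mn$,

$$q(x)\ge f_\alpha(x)\,|\mathcal G_n|^{-1}e^{-\lambda C_\alpha-2m/j}\big(\max_g\Pi(g)\big)^{-m}.$$

Integrate out the observations after time $T$. The claim follows from (8), $m\le T/n+1$, and $|\mathcal G_n|\le(1+2D\sqrt n)^d$. □

*Remark 1:* Restarting an estimator on each block would cost about $\frac d2\log n$ per block. The anchors carry the location of the parameter from one block to the next, so this cost is paid only once.

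## III. Universal Online Density Estimation

The best price $\lambda$ depends on $C_\alpha/T$. As in [1], we remove this dependence by a Bayesian mixture of basic estimators. To preserve the constant, the grid of prices must have ratios arbitrarily close to one.

**Algorithm 2** Universal Density Estimator

1. For integers $i,j\ge1$, let $\hat f^{ij}_t$ be the output of Algorithm 1 with $n=2^i$ and $\lambda=2^{i/2}/j$.
2. Set $w_1^{ij}=1/(i(i+1)j(j+1))$.
3. For $t=1,2,\dots$, declare $\hat f_t=\sum_{i,j}w_t^{ij}\hat f_t^{ij}$, observe $x_t$, and set $w_{t+1}^{ij}=w_t^{ij}\hat f_t^{ij}(x_t)/\hat f_t(x_t)$.

*Theorem 2:* For every $\varepsilon>0$, there is $K_\varepsilon$ such that Algorithm 2 satisfies, for all $T$, all observations, and all paths,

$$R_T\le(\kappa_S+\varepsilon)C_\alpha^{2/3}T^{1/3}+\frac d2\log T+2\log\log(3T)+K_\varepsilon(1+C_\alpha).$$

*Proof of Theorem 2:* The weight update gives $\prod_t\hat f_t(x_t)=\sum_{i,j}w_1^{ij}\prod_t\hat f_t^{ij}(x_t)$. The regret therefore exceeds that of expert $(i,j)$ by at most $2\log(i+1)+2\log(j+1)$.

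Put $\kappa'=\kappa_S+\varepsilon/2$. Choose $j_0$ large enough for Theorem 1 and such that $(1+1/j_0)\kappa'\le\kappa_S+\varepsilon$. Then choose $i_0$ such that Theorem 1 applies to all $i\ge i_0$ and $j_0\le j\le2j_0$. Define

$$\lambda_0=\frac{2^{i_0/2}}{j_0},\qquad\lambda_*=\frac23\kappa'\Big(\frac T{C_\alpha}\Big)^{1/3},\qquad\lambda^\circ=\max\{\lambda_0,\min\{\lambda_*,\sqrt T\}\}.$$

If $C_\alpha=0$, read $\lambda_*=\infty$ and $\lambda_*C_\alpha=0$.

Some $i\ge i_0$ has $2^{i/2}/\lambda^\circ\in[j_0,2j_0]$. With $j=\lfloor2^{i/2}/\lambda^\circ\rfloor$, the price of this expert lies in $[\lambda^\circ,(1+1/j_0)\lambda^\circ]$. Thus

$$\lambda C_\alpha+\frac{4\kappa'^3T}{27\lambda^2}\le\Big(1+\frac1{j_0}\Big)\Big(\lambda_*C_\alpha+\frac{4\kappa'^3T}{27\lambda_*^2}\Big)+K_\varepsilon(1+C_\alpha).$$

The second parenthesis equals $\kappa'C_\alpha^{2/3}T^{1/3}$. Finally, $2^i=j^2\lambda^2\le K_\varepsilon T$, which bounds the mixing cost and the last term in Theorem 1. □

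We next show that no estimator has a smaller constant, even if it knows $T$ and $C$.

*Theorem 3:* For every $\varepsilon>0$, there are $\delta>0$ and $K_\varepsilon$ such that, for all $T$ and $0\le C\le\delta T$,

$$R_T^*(C)\ge(\kappa_S-\varepsilon)C^{2/3}T^{1/3}+\frac d2\log T-K_\varepsilon.$$

*Proof of Theorem 3:* Fix a positive $\kappa'\in(\kappa_S-\varepsilon,\kappa_S)$. By Lemma 1(b) and (c), there are $b$, $k$, and a ball $U\subset S$ such that, for all large $n$,

$$\log N_n(g,g+b/\sqrt n,k)\ge\kappa'k^{2/3}\quad\text{for every }g\in U.\tag{9}$$

Reversing time shows that (9) also holds with the endpoints exchanged. Set

$$T_0=\lceil\delta T\rceil,\qquad n=\lceil(kT/C)^{2/3}\rceil,\qquad m=\lfloor(T-T_0)/n\rfloor,$$

with $m=0$ if $C=0$. For small $\delta$, the block length $n$ is large enough for (9), and

$$m\kappa'k^{2/3}\ge(\kappa_S-\varepsilon)C^{2/3}T^{1/3}-K_\varepsilon .$$

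Let $E_g$ be the event that the average of $z_1,\dots,z_{T_0}$ is within $K/\sqrt{T_0}$ of $\mu_g$. For suitable $K$, Chebyshev's inequality gives $E_g$ probability at least $1/2$ under $f_g$. Since $A$ is strongly convex on $S$, there is a set $U_0\subset U$ of at least $T_0^{d/2}/K_\varepsilon$ points whose events $E_g$ are disjoint.

On $E_g$, restrict the maximum in (1) to the following paths. They stay at $g$ for $T_0$ rounds. They then use $m$ blocks, going alternately from $g$ to $g+b/\sqrt n$ and back, with length at most $k/\sqrt n$ in each block. Afterward they stay at the last endpoint. Their drift is at most $mk/\sqrt n\le kT/n^{3/2}\le C$. The maximum and the integral factor over the blocks, so

$$e^{R_T^*(C)}\ge\tfrac12|U_0|\exp(m\kappa'k^{2/3}).$$

Taking logarithms completes the proof. □

Since $C=(C/T)^{1/3}C^{2/3}T^{1/3}$, the two theorems combine as follows.

*Corollary 1:* If $T\to\infty$ and $0\le C=o(T)$, then

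$$R_T^*(C)=(1+o(1))\Big(\frac d2\log T+\kappa_SC^{2/3}T^{1/3}\Big).$$

Algorithm 2 attains this value without knowing $T$ or $C$.

*Remark 2:* Because $C_\alpha\le2DT$, Theorem 2 gives $R_T=O(\log(2T)+C_\alpha^{2/3}T^{1/3})$ with no restriction on the drift. The drift term is $(C_\alpha/T)^{1/6}$ times that of [1], and the bound does not depend on the size of the observations.

## IV. Evaluation of the Constant

It is easier to evaluate a penalty than a constraint. Define

$$Z_J(\tau)=\int_{\mathbb R^d}\mathbf E\sup_\theta\mathcal E_\tau(\theta)e^{-L(0,\theta,b)}\,db.$$

*Lemma 3:* The function $\kappa$ is nondecreasing in the positive semidefinite order, and $\kappa(vJ)=v^{1/3}\kappa(J)$. The supremum defining $\kappa(J)$ may be restricted to $\tau=1$, $k\ge1$. Moreover,

$$\lim_{\tau\to\infty}\frac1\tau\log Z_J(\tau)=\frac4{27}\kappa(J)^3.$$

*Proof of Lemma 3:* Theorem 1 for a Gaussian location family shows that $0<\kappa(J)<\infty$. Increasing $J$ multiplies each $\mathcal E_\tau(\theta)$ by a mean-one factor that is independent of $B$, so monotonicity follows from Jensen's inequality. Homogeneity follows by rescaling $\theta$.

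Alternating forward and time-reversed paths gives

$$\psi_J(2m\tau,0,2mk)\ge2m\,\psi_J(\tau,b,k).\tag{10}$$

This operation does not decrease the ratio in (2), and it makes $k^2\tau$ arbitrarily large. The restriction to $k\ge1$ follows.

The function $Z_J$ is nondecreasing, as one sees by continuing each path with the constant value $b$. Hence (10) gives $\liminf_{t\to\infty} t^{-1}\log Z_J(t)\ge(\psi_J(\tau,b,k)-k)/\tau$. Brownian scaling makes $c=k/\tau$ arbitrary while preserving the ratio in (2). The lower limit is therefore at least $\sup_c(\kappa(J)c^{2/3}-c)$. Conversely,

$$Z_J(\tau)\le\sum_{k\ge1}(2k)^d\exp\big(\kappa(J)(k^2\tau)^{1/3}-k+1\big).$$

Applying (7) to both bounds, as in the proof of Theorem 1, gives the limit. □

### A. Isotropic Fisher Information

Let

$$\varphi_s(r)=\sum_{m\ge0}\frac{\Gamma(d/2)\,(sr^2/2)^m}{m!\,\Gamma(m+d/2)} .$$

For $s>0$, the value $\varphi_s(\|u\|)$ is the average of $\exp(\sqrt{2s}\langle u,\omega\rangle)$ over unit vectors $\omega$. For a vector $a=(a_0,\dots,a_{d-1})$ of functions of $r$, with $a_d=0$, put

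$$\beta_j(a)=a_j'(1)+a_{j+1}(1)-\sum_{i=0}^j\frac{j!}{i!}\,a_i(1),\qquad0\le j<d.$$

For $0\le k<d$, let $a^k$ be the vector with entries

$$a^k_j=\binom{d-j}{k-j}(-\partial_s)^{k-j}\varphi_s\quad(j\le k),\qquad a^k_j=0\quad(j>k).$$

Finally, let $\Delta_d(s)=\det[\beta_j(a^k)]_{j,k=0}^{d-1}$, and write $\mathbf I$ for the identity matrix.

*Theorem 4:* For every $d$, the equation $\Delta_d(y^2/2)=0$ has a largest positive root $y_d$, and

$$\kappa(v\mathbf I)=\tfrac32\,(vy_d^2)^{1/3}.$$

The proof follows the best penalized loss as a function of the current parameter. This is a work function, as in metrical task systems [17]. We test it against integrals of its gradient and Hessian, related to the Hessian valuations of [18]. The conditions $\beta_j=0$ select integrals on which the movement step has no effect in the limit.

*Proof of Theorem 4:* Take $J=\mathbf I$ and $s_*=\frac4{27}\kappa(\mathbf I)^3>0$. By Lemma 3, it suffices to show that $s_*$ is the largest real zero of $\Delta_d$.

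*Step 1: Work functions.* Call $V_0$ admissible if it is convex, its gradient is Lipschitz with norm at most one, and $V_0-\|\cdot\|$ is bounded. For $0<h<1$, let $\xi_n=B(nh)-B((n-1)h)$ and

$$U_n(\theta)=V_{n-1}(\theta)+\tfrac h2\|\theta\|^2-\langle\theta,\xi_n\rangle,\qquad V_n(b)=\min_\theta\,[U_n(\theta)+\|b-\theta\|].$$

These functions are convex and grow at least linearly. Their gradients are Lipschitz, because the minimization restricts the strongly convex conjugate of $U_n$ to the unit ball.

If $\|\nabla U_n(b)\|\le1$, the minimum is attained at $\theta=b$, so $V_n$ and $U_n$ have the same value and gradient at $b$. Otherwise the minimizer differs from $b$, and $\|\nabla V_n(b)\|=1$.

Consider functions $F(u,H)$ of a vector $u$ and a positive semidefinite matrix $H$, and write $r=\|u\|$. Every $F$ used below satisfies $|F|\le Ke^{Kr}\det(\mathbf I+H)$. Define

$$[F]_n=\mathbf E\int e^{-V_n}F(\nabla V_n,\nabla^2V_n)\,d\theta,$$

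and define $[F]_n^-$ in the same way with $U_n$. The description of $V_n$ above gives

$$[F]_n^--[F]_n=[F\mathbf 1_{r>1}]_n^-\quad\text{if }F\text{ vanishes at }r=1.\tag{11}$$

Completing the square in $\xi_n$ gives

$$[F]_n^-=[\mathcal K_hF]_{n-1},\qquad\mathcal K_hF(u,H)=\mathbf EF(u+\sqrt h\,\xi,H+h\mathbf I),\tag{12}$$

where $\xi$ is standard normal.

Define $\tilde Z$ like $Z_{\mathbf I}$, with the first leg $\|\theta(0+)\|$ of the polygon replaced by $V_0(\theta(0+))$. It is within a constant factor of $Z_{\mathbf I}$, so its exponential growth rate is $s_*$. Unrolling the recursion shows that $[1]_n$ is $\tilde Z(nh)$ with jumps restricted to multiples of $h$. Thus $[1]_{\lfloor\tau/h\rfloor}\le\tilde Z(\tau)$. Rounding jump times and applying Fatou's lemma shows that $[1]_{\lfloor\tau/h\rfloor}\to\tilde Z(\tau)$ as $h\to0$. By dominated convergence,

$$(1-e^{-sh})\sum_{n\ge0}e^{-snh}[1]_n\longrightarrow s\int_0^\infty e^{-s\tau}\tilde Z(\tau)\,d\tau<\infty\qquad(s>s_*).\tag{13}$$

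*Step 2: Integrands with zero integral.* Let $e_j(H)$ be the $j$th elementary symmetric function of the eigenvalues of $H$. The Newton tensors are $W_0=\mathbf I$ and $W_j=e_j\mathbf I-HW_{j-1}$. They satisfy $\operatorname{tr}(HW_{j-1})=je_j$, and $W_j(\nabla^2V)$ is divergence free for smooth $V$ [19].

Put $Q_j=\langle u,W_ju\rangle/r^2$. This equals $e_j$ of the compression of $H$ to $u^\perp$. Hence $0\le Q_j\le e_j$, $Q_0=1$, and $Q_d=0$.

With $u=\nabla V$ and $H=\nabla^2V$, the product rule gives $\operatorname{div}(e^{-V}\chi(r)W_{j-1}u)=e^{-V}\mathcal N_j[\chi]$, where

$$\mathcal N_j[\chi]=(j\chi+r\chi')e_j-r^2\chi Q_{j-1}-r\chi'Q_j .$$

Suppose that $\chi(\|u\|)$ is smooth and that $\chi,\chi'$ grow at most exponentially. Then $e^{-V}\mathcal N_j[\chi]$ integrates to zero for $V=V_n$ and for $V=U_n$. To justify this, mollify $V$. The Hessians converge boundedly almost everywhere, and the tails are dominated because $V_n$ has bounded gradient and $U_n$ grows quadratically.

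Taking $\chi=1$ gives $j[e_j]_n=[r^2Q_{j-1}]_n\le[e_{j-1}]_n$. Therefore

$$[\det(\mathbf I+H)]_n\le(d+1)[1]_n.\tag{14}$$

Together with (12) and (13), this makes all the brackets and series below absolutely convergent.

Let $F_a=\sum_{j<d}a_j(r)e_j(H)$. On any interval of $r$ where $j\chi_j+r\chi_j'=a_j$ for $1\le j\le d$, we have

$$F_a-\sum_{j=1}^d\mathcal N_j[\chi_j]=\sum_{j<d}p_jQ_j,\qquad p_j=a_j-j\chi_j+r^2\chi_{j+1},\tag{15}$$

where $\chi_0=0$. Using $(r^j\chi_j)'=r^{j-1}a_j$ for $j\ge1$, we also obtain

$$(r^jp_j)'=r^j(a_j'+ra_{j+1}+r\chi_{j+1}).\tag{16}$$

*Step 3: The boundary conditions.* Fix $s>s_*$. By (12),

$$\mathcal S_h(F):=\sum_{n\ge1}e^{-snh}\big([F]_n^--[F]_n\big)=[F]_0+\sum_{n\ge0}e^{-snh}\big[e^{-sh}\mathcal K_hF-F\big]_n.\tag{17}$$

Let $a=(c,0,\dots,0)+\sum_kc_ka^k$, and suppose that $\beta_j(a)=0$ for all $j$. We claim that $\mathcal S_h(F_a)\to0$ as $h\to0$.

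First consider $P=(r^2-1)\sum_{j<d}\langle u,W_ju\rangle$, which is a polynomial in $u$. The eigenvalues of $W_j$ are elementary symmetric functions of $d-1$ eigenvalues of $H$. Hence $|e^{-sh}\mathcal K_hP-P|\le Kh\det(\mathbf I+H)$ for $r\le1$. By (11), (13), (14), and (17),

$$\sum_{n\ge1}e^{-snh}[P\mathbf 1_{r>1}]_n^-=\mathcal S_h(P)=O(1)\qquad(h\to0).\tag{18}$$

Next solve $j\chi_j+r\chi_j'=a_j$ on $r\ge1/2$, with

$$\chi_{j+1}(1)=-\sum_{i=0}^j\frac{j!}{i!}a_i(1),\qquad 0\le j<d,$$

and extend each $\chi_j$ smoothly so that it vanishes near zero. Then (15) gives $p_j(1)=0$, and (16) gives $p_j'(1)=\beta_j(a)=0$.

Consequently $\tilde F=F_a-\sum_j\mathcal N_j[\chi_j]$ vanishes at $r=1$ and satisfies $|\tilde F|\le K\delta P$ for $1\le r\le1+\delta\le2$. The Gaussian tail bound gives $\mathcal K_h(|\tilde F|\mathbf 1_{r>1+\delta})\le K_\delta h^2\det(\mathbf I+H)$ on $r\le1$. Combining these bounds with (11)–(14) and (18) yields

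$$|\mathcal S_h(F_a)|=|\mathcal S_h(\tilde F)|\le K\delta+K_\delta h.$$

Letting $h\to0$ and then $\delta\to0$ proves the claim.

We now compute the right side of (17). The expansion $e_k(H+t\mathbf I)=\sum_{j\le k}\binom{d-j}{k-j}t^{k-j}e_j(H)$ shows that $F_{a^k}=e_k(H-\partial_s\mathbf I)\varphi_s$. Also, $\mathcal K_h\varphi_s=e^{sh}\varphi_s$, and $(h-\partial_s)e^{sh}=e^{sh}(-\partial_s)$ as operators. Hence $\mathcal K_hF_{a^k}=e^{sh}F_{a^k}$, and

$$e^{-sh}\mathcal K_hF_a-F_a=c\,(e^{-sh}-1).$$

By (13), (17), and the claim, every admissible $V_0$ satisfies

$$\int e^{-V_0}F_a(\nabla V_0,\nabla^2V_0)\,d\theta=cs\int_0^\infty e^{-s\tau}\tilde Z(\tau)\,d\tau.\tag{19}$$

*Step 4: The growth rate is a zero.* Suppose $\Delta_d(s_*)\ne0$, and take $c=1$. The linear equations $\beta_j(a)=0$ then have a solution $(c_k)$ that is analytic in $s$ near $s_*$. By (19), the Laplace transform of $\tilde Z$ extends analytically to a neighborhood of $s_*$. This contradicts Landau's theorem, which states that the Laplace transform of a nonnegative function is singular at its finite abscissa of convergence [20, Ch. II, Th. 5b].

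*Step 5: There is no larger zero.* Suppose $\Delta_d(s)=0$ for some $s>s_*$. Take $c=0$ and a nonzero solution $(c_k)$. Then the left side of (19) vanishes for every admissible $V_0$.

Apply (15) with the globally smooth solutions $\chi_j(r)=\int_0^1a_j(rt)t^{j-1}dt$. For a radial function $V_0(\theta)=v(\|\theta\|)$, we have $Q_j=\binom{d-1}j(v'(t)/t)^j$ at radius $t$. Fix $R>0$ and $0<\gamma<1$, and let $v$ vanish on $[0,R]$. Let $v'$ rise linearly to $\gamma$ on $[R,R+\varepsilon]$, remain at $\gamma$ until $R+1/\varepsilon$, and then rise linearly to one. Such a $V_0$ is admissible. As $\varepsilon\to0$, dominated convergence gives

$$\frac{p_0(0)R^d}d+\sum_{j<d}\binom{d-1}j\gamma^jp_j(\gamma)\int_0^\infty e^{-\gamma t}(R+t)^{d-1-j}\,dt=0 .$$

The polynomials in $R$ that appear here have distinct degrees, so every $p_j$ vanishes on $(0,1)$.

Let $k$ be the largest index with $c_k\ne0$. Then $a_k=c_k\varphi_s$ and $a_{k+1}=\chi_{k+1}=0$. Now (16) forces $\varphi_s'=0$ on $(0,1)$, which is false for $s>0$. □

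### B. General Fisher Information

*Theorem 5:* Let $\sigma=\operatorname{tr}J^{1/2}$, and let $\rho=\sigma/\|J^{1/2}\|$ be the effective rank of $J^{1/2}$. For an absolute constant $K$,

$$1\le\frac{\kappa(J)}{\frac32(\sigma/2)^{2/3}}\le\min\Big\{(2y_1)^{2/3},\ 1+\frac{K\log(2\rho)}{\rho^{1/3}}\Big\}.$$

Here $(2y_1)^{2/3}<1.8$. In particular, $y_d/d\to1/2$.

*Proof of Theorem 5:* Rotate coordinates so that $J=\operatorname{diag}(J_1,\dots,J_d)$. We use a standard Gaussian integral. If $\xi$ is standard normal and $\Lambda$ is positive definite, then

$$\mathbf E\sup_v\exp\big(\langle v,\xi\rangle-\tfrac12\|v\|^2-\tfrac12\langle v,\Lambda^{-1}v\rangle\big)=\det(\mathbf I+\Lambda)^{1/2}.\tag{20}$$

*Lower bound.* Smooth paths with $\theta(0)=0$ can be approximated by step functions of no greater length. Their length is at most $\tau/(2\nu)+\frac\nu2\int\|\theta'\|^2$ for any $\nu>0$. Moving the integral over $b$ inside the supremum can only decrease $Z_J$.

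Expand each coordinate in finitely many modes $\sin(\omega_mt)$, with $\omega_m=(m-\frac12)\pi/\tau$. Apply (20) and let the number of modes grow. This gives

$$\frac{Z_J(\tau)}{\int e^{-\|b\|}db}\ge e^{-\tau/(2\nu)}\prod_{l,m}\Big(1+\frac{J_l}{\nu\omega_m^2}\Big)^{1/2}=e^{-\tau/(2\nu)}\prod_l\cosh^{1/2}\big(\tau\sqrt{J_l/\nu}\big).$$

At $\nu=4/\sigma^2$, the growth rate of the right side is $\sigma^2/8$. Lemma 3 gives $\kappa(J)\ge\frac32(\sigma/2)^{2/3}$.

*First upper bound.* Put $w_l=(\sqrt{J_l}/\sigma)^{1/2}$, so that $\|u\|\ge\sum_lw_l|u_l|$. With this smaller penalty the coordinates separate, and $Z_J\le\prod_lw_l^{-1}Z_{J_l/w_l^2}$, where the factors are one-dimensional. By Lemma 3 and Theorem 4, the growth rate is at most $\sum_ly_1^2J_l/(2w_l^2)=y_1^2\sigma^2/2$. Hence $\kappa(J)\le\frac32(y_1\sigma)^{2/3}$.

*Second upper bound.* In this part, all constants $K$ are absolute. By homogeneity, assume $\|J\|=1$, so that $\operatorname{tr}J\le\sigma=\rho$. Let $k\ge1$, and let $\theta$ be a step function on $(0,1]$ with $L(0,\theta,b)\le k$.

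We use an adaptive dyadic partition in the manner of Birman and Solomyak [21]. Starting from $(0,1]$, bisect a cell of length $h$ whenever the variation of $\theta$ inside it exceeds $(\rho h)^{-1/2}$. At depth $l$, at most $\min\{2^l,k\sqrt\rho\,2^{-l/2}\}$ cells are bisected. Summing over $l$ shows that the final partition has $m\le m_0:=K(\rho k^2)^{1/3}$ cells. There are at most $4^{m_0}$ such partitions.

Let $h_i$ be the cell lengths, let $\bar\theta_i$ be the cell averages, and put $\bar\theta_0=0$. Jensen's inequality gives $\sum_i\|\bar\theta_i-\bar\theta_{i-1}\|\le k$. Round each summand up to a positive multiple $c_i$ of $k/(\lceil\rho\rceil m)$. Then

$$\sum_ic_i\le(1+1/\rho)k,\qquad\sum_i\|\bar\theta_i-\bar\theta_{i-1}\|^2/c_i\le k.\tag{21}$$

For each partition, there are at most $\binom{(\lceil\rho\rceil+1)m}m$ vectors $(c_i)$. The partition and this vector therefore divide the paths into at most $(K\rho)^{m_0}$ classes.

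Fix a class. Since $\theta-\bar\theta$ has mean zero on each cell, $\mathcal E_1(\theta)=\mathcal E_1(\bar\theta)\mathcal E_1(\theta-\bar\theta)$. Summation by parts bounds the second factor by $\prod_i\exp(\|B^i\|_\infty/\sqrt{\rho h_i})$, where $B^i$ is the Brownian bridge on cell $i$. These bridges are independent of each other and of the cell increments. By scaling and Doob's inequality, each factor has mean at most $4\mathbf E\exp(2\|B(1)\|/\sqrt{\operatorname{tr}J})\le K$.

For the first factor, introduce a multiplier $\lambda/2$ for the second constraint in (21), and apply (20). The expected supremum over the class is at most

$$K^me^{\lambda k/2}\prod_{l=1}^d\det\big(\mathbf I+(J_l/\lambda)\Lambda\big)^{1/2},\qquad\Lambda_{ii'}=\sqrt{h_ih_{i'}}\,(c_1+\dots+c_{\min(i,i')}).\tag{22}$$

The matrix $\mathbf I+z\Lambda$ is the covariance of $\sqrt{zh_i}X_i$ plus independent unit noise, where $X$ is a Gaussian random walk with step variances $c_i$. Its determinant is the product of the Kalman innovation variances. Write the filtering variance as $p/q$. The determinant is then the final value of $q$ when, starting from $(p,q)=(0,1)$, we apply for $i=1,\dots,m$ the updates

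$$p\leftarrow p+c_iq,\qquad\text{then}\qquad q\leftarrow q+zh_ip .$$

In the coordinates $(wp,q)$, these are shears of sizes $wc_i$ and $zh_i/w$. A shear of size $t$ has operator norm $t/2+\sqrt{1+t^2/4}\le e^{t/2}$. Using $\sum_i h_i=1$ and optimizing over $w>0$ gives

$$\log\det(\mathbf I+z\Lambda)\le\Big(z\sum_ic_i\Big)^{1/2}.$$

The logarithm of (22) is thus at most $Km+\frac12\lambda k+\frac12\sigma\sqrt{(1+1/\rho)k/\lambda}$. Optimizing over $\lambda$ and summing over the classes gives

$$\psi_J(1,b,k)\le\Big[\tfrac32(\sigma/2)^{2/3}(1+1/\rho)^{1/3}+K\rho^{1/3}\log(2\rho)\Big]k^{2/3}.$$

Lemma 3 now gives the stated bound. The limit of $y_d/d$ is the case $J=\mathbf I$, where $\sigma=\rho=d$. □

### C. Examples

*Gaussian means.* For unit covariance, $\kappa_S=\frac32y_d^{2/3}$. Evaluating $\varphi=\varphi_s$ at $r=1$ gives $\Delta_1=\varphi'-\varphi$ and $\Delta_2=\varphi'\,((1+1/s)\varphi'-2\varphi)$. The table lists rounded numerical roots, with $I_0$ and $I_1$ the modified Bessel functions.

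| $d$ | Equation | $y_d$ | $\kappa_S$ |
|---|---|---|---|
| 1 | $y\tanh y=1$ | 1.200 | 1.69 |
| 2 | $(y^2+2)I_1(y)=2yI_0(y)$ | 1.888 | 2.29 |
| 3 | $\Delta_3(y^2/2)=0$ | 2.517 | 2.78 |

*Vectors of $d$ independent bits.* Here $J(\alpha)\preceq\mathbf I/4=J(0)$. If $0\in S$, Lemma 3 and Theorem 4 give $\kappa_S=\frac32(y_d/2)^{2/3}$ exactly.

*Large alphabets.* Consider $d+1$ letters with $f_\alpha(i)\propto e^{-\alpha(i)}$ and $\sum_i\alpha(i)=0$, and let $0\in S$. Since $\operatorname{tr}J(\alpha)\le d/(d+1)$, we have $\sigma\le d/\sqrt{d+1}$, with equality at $\alpha=0$. Theorem 5 gives $\kappa_S=\frac32(d/4)^{1/3}+O(d^{1/6}\log(2d))$.

## V. Conclusion

For an exponential family with drift $C=o(T)$, the minimax log-loss regret is asymptotic to $\frac d2\log T+\kappa_SC^{2/3}T^{1/3}$. To first order, not knowing $T$ and $C$ costs nothing. The constant is explicit for isotropic Fisher information in every dimension, and for arbitrary Fisher information in the limit of large effective rank.

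The results have three limitations. The asymptotics in $T$ are for a fixed family, and the constants $K_\varepsilon$ are not explicit. For a fixed anisotropic $J$, we have the variational formula (2) and the bounds of Theorem 5, but no closed form. Finally, Algorithm 2 requires an infinite mixture and integration over whole blocks, so it does not retain the logarithmic cost per round of [1]. We leave open whether the optimal constant can be attained at that cost.
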